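# A Short Proof of the Equivalence between Maximum a Posteriori Inference and Maximum Expected Utility Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mauá showed that maximum a posteriori inference in Bayesian networks (MAP) and maximum expected utility computation in influence diagrams (MEU) reduce to each other, with treewidth growing by at most four in one direction and five in the other. We give a shorter proof, which lowers these bounds to three and two. To reduce MAP to MEU, we evaluate a conjunction along a tree decomposition. To reduce MEU to MAP, we draw each action at random and make the entries of its policy children of that action.

**Keywords:** Bayesian networks, influence diagrams, MAP, MEU, treewidth.

## 1 Introduction

The MAP problem asks for the most probable joint state of some of the variables of a Bayesian network, given evidence on others [14]. The MEU problem asks for the best strategy in an influence diagram [5,7]. Reductions between them let the two problems share algorithms, and several schemes for bounding the MEU are obtained in this way (see [8]).

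Mauá [10] gave polynomial-time reductions in both directions.¹ The reduction from MAP to MEU preserves the optimal value and adds at most four to the treewidth. The converse reduction changes the optimal value by a known affine map and adds at most five. The proof has six lemmas, three of them taken from [12,13]. Its length comes from using chains of auxiliary variables to form conjunctions, look up policy entries and add utilities. The chains are analyzed by induction, and their effect on treewidth is bounded by Euler tours and a node elimination argument.

In this work we prove the same equivalence without the chains. Each reduction is a single construction, checked by one computation of its value and one enlargement of a tree decomposition. The treewidth grows by at most three from MAP to MEU, and by at most two from MEU to MAP. The first bound is attained by building the reduction from an optimal tree decomposition, as the bound of [10] also requires (Remark 2). The second reduction needs no decomposition.

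Most of the ingredients are known. Testing each MAP variable against a decision is the idea of [10]. Aggregating along a tree decomposition is a standard device in width-preserving reductions [4,6]. Reading utilities as probabilities and giving decisions uniform priors go back to Cooper [2] and Shachter and Peot [15]. Liu and Ihler [9] handle additive utilities with a selector variable, and one variable per policy entry is used in [10,13]. The step we have not seen elsewhere is to make the policy entries *children* of the decision. The factorization of the network then performs the look-up.

We first fix notation for graphs (Sec. 2), Bayesian networks (Sec. 3) and influence diagrams (Sec. 4). We then reduce MAP to MEU (Sec. 5) and MEU to MAP (Sec. 6), and close with the limitations that remain (Sec. 7).

¹ A journal version appeared as [11]. We have not consulted it, and our comparisons refer to [10].

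## 2 Concepts from Graph Theory

For a node $X$ of a directed acyclic graph (DAG), we write $\mathrm{pa}(X)$ for its parents and $\mathrm{fa}(X)=\mathrm{pa}(X)\cup\{X\}$ for its *family*. The *moral graph* joins two nodes whenever they belong to a common family.

A *tree decomposition* of an undirected graph is a tree whose nodes carry sets of vertices, called *bags*. Every edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. The *width* is the largest size of a bag minus one, and the *treewidth* of the graph is the least width of a decomposition. Every clique lies in some bag [3, Ch. 12]. For a moral graph, the condition on edges therefore says exactly that every family lies in some bag.

Two operations on a rooted decomposition preserve its validity and its width. If a set $S$ lies in a bag, we can *attach* below that bag a new leaf with bag $S$. We can also *make the tree binary*: while a node $t$ has more than two children, move two of them under a new child of $t$ that has the same bag as $t$. This at most doubles the number of nodes, and leaves remain leaves.

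## 3 Bayesian Networks and the MAP Problem

Variables take finitely many values, and all tables are given explicitly with rational entries. We write $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise.

A Bayesian network is a DAG with a table $P(X\mid\mathrm{pa}(X))$ for each node $X$. Its joint distribution is the product of these tables. Its tree decompositions and treewidth are those of its moral graph. Given disjoint sets $\mathbf M$ of *MAP variables* and $\mathbf E$ of *evidence variables*, and a configuration $\mathbf e$ of $\mathbf E$, the MAP problem is to compute

$$\mathsf{MAP}=\max_{\mathbf m}P(\mathbf M=\mathbf m,\mathbf E=\mathbf e).$$

## 4 Influence Diagrams and the MEU Problem

An influence diagram is a DAG over chance variables $\mathbf C$, decision variables $\mathbf D$ and childless value variables $V_1,\dots,V_n$, where $n\ge1$. Each $C\in\mathbf C$ has a table $P(C\mid\mathrm{pa}(C))$, and each $V_i$ has a utility function $U_i$ of $\mathrm{pa}(V_i)$. Neither perfect recall nor an ordering of the decisions is assumed.

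Tree decompositions and treewidth refer to the moral graph, from which the value nodes are then deleted. Thus the bags must cover each set $\mathrm{pa}(V_i)$ and the family of each chance or decision variable.

A *strategy* $\delta$ assigns an action $\delta_D(\pi)$ to each decision $D$ and each configuration $\pi$ of $\mathrm{pa}(D)$. For a configuration $\mathbf x$ of $\mathbf C\cup\mathbf D$, let

$$P_\delta(\mathbf x)=\prod_{C\in\mathbf C}P(x_C\mid\mathbf x_{\mathrm{pa}(C)})\prod_{D\in\mathbf D}\big[x_D=\delta_D(\mathbf x_{\mathrm{pa}(D)})\big].\tag{1}$$

The MEU problem is to compute

$$\mathsf{MEU}=\max_\delta \mathrm{EU}(\delta),\qquad\text{where}\quad \mathrm{EU}(\delta)=\sum_{\mathbf x}P_\delta(\mathbf x)\sum_{i=1}^nU_i(\mathbf x).$$

Randomized strategies give the same maximum, since expected utility is affine in each distribution $P(D\mid\pi)$ separately.

Let $v_D$ be the number of values of $D$, and let $r_D$ be the number of configurations of $\mathrm{pa}(D)$, with $r_D=1$ if $D$ has no parents. In [10] the in-degree of decisions is restricted so that strategies have polynomial size. We assume only that the numbers $r_D$ are polynomially bounded in the input size, and we use this only for the running time.

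## 5 Reducing MAP to MEU

Take a MAP problem with network $\mathcal N$, MAP variables $\mathbf M$ and evidence $\mathbf E=\mathbf e$. Let $\mathcal T$ be any tree decomposition of $\mathcal N$, with width $w$ and an arbitrary root $\rho$. Build an influence diagram $\mathcal I$ as follows.

1. For each $X\in\mathbf M\cup\mathbf E$, attach to $\mathcal T$ a leaf $\ell_X$ with bag $\{X\}$. Then make $\mathcal T$ binary.
2. Keep the variables of $\mathcal N$, with their arcs and tables, as chance variables. For each $X\in\mathbf M$, add a parentless decision $D_X$ with the same values as $X$.
3. For each node $t$ of $\mathcal T$, add a deterministic $0/1$ chance variable
$$A_t=\begin{cases}[X=D_X],&\text{if }t=\ell_X\text{ with }X\in\mathbf M;\\ [X=e_X],&\text{if }t=\ell_X\text{ with }X\in\mathbf E;\\ \prod_{s\text{ child of }t}A_s,&\text{otherwise.}\end{cases}$$
The parents of $A_t$ are the variables on the right-hand side, and an empty product is $1$.
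4. Add one value variable, with parent $A_\rho$ and utility equal to $A_\rho$.

*Remark 1.* Every new arc enters a new variable, and the arcs among the $A_t$ point towards the root, so $\mathcal I$ is acyclic. Each new variable has at most two parents, so the construction takes time polynomial in the sizes of $\mathcal N$ and $\mathcal T$. Since a one-bag decomposition is always available, this is a polynomial-time reduction on all networks.

A strategy for $\mathcal I$ chooses a value $m_X$ for each $D_X$, so we identify it with a configuration $\mathbf m$ of $\mathbf M$.

**Theorem 1.** *For every $\mathbf m$ we have $\mathrm{EU}(\mathbf m)=P(\mathbf M=\mathbf m,\mathbf E=\mathbf e)$. In particular, $\mathsf{MEU}=\mathsf{MAP}$.*

*Proof.* The utility $A_\rho$ is the product of all the tests $A_{\ell_X}$. Under strategy $\mathbf m$ it therefore equals $[\mathbf M=\mathbf m,\mathbf E=\mathbf e]$. The variables of $\mathcal N$ keep their parents and tables, and hence their joint distribution. Taking expectations gives the claim. □

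**Theorem 2.** *The diagram $\mathcal I$ has treewidth at most $w+3$. If $\mathcal N$ has treewidth $\kappa$, an optimal $\mathcal T$ thus gives treewidth at most $\kappa+3$.*

*Proof.* Add to the bag of each node $t$ the set $\mathrm{fa}(A_t)$, which has at most three elements. The bags now cover the family of every chance or decision variable, and the parent of the value variable. Each variable of $\mathcal N$ lies in the same bags as before, because $\ell_X$ already contained $X$. Each $D_X$ lies only in the bag of $\ell_X$. Each $A_t$ lies only in the bags of $t$ and of its parent, if it has one. The result is therefore a tree decomposition of $\mathcal I$. □

For each fixed $k$, an optimal decomposition of a graph of treewidth at most $k$ can be found in linear time [1]. The bound $\kappa+3$ is thus attained in polynomial time on every class of networks of bounded treewidth.

*Remark 2.* The construction in [10] also depends on a decomposition. It is stated for an arbitrary topological order of $\mathbf M$: each MAP variable receives a child $S_i$, and these children are chained in that order. However, its bound $\kappa+4$ is proved for an order that follows a traversal of an optimal decomposition, and it can fail for other orders.

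To see this, let $\mathcal N$ be a chain of $k^2$ hidden variables, each with one MAP child. Then $\kappa=1$ and every order of $\mathbf M$ is topological. Lay the hidden chain on a $k\times k$ grid so that it snakes through the rows, and order $\mathbf M$ so that the $S_i$ snake through the columns. Contracting each hidden variable with its MAP child and the corresponding $S_i$ exhibits the grid as a minor. The treewidth is therefore at least $k$ [3, Ch. 12].

*Remark 3.* If $\kappa$ is unbounded and no decomposition is supplied, the MEU solver can itself find an optimal one. Optimal decompositions of polynomial size exist. Whether a given string extends to the encoding of such a decomposition of width at most $k$ is a question in NP, and the threshold version of MEU is NP-hard on diagrams of treewidth two [13]. An optimal decomposition can therefore be found bit by bit. Hence any MEU algorithm solves MAP with overhead polynomial in the input size alone, using only diagrams of treewidth at most $\kappa+3$.

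## 6 Reducing MEU to MAP

Take an influence diagram $\mathcal I$. Choose rationals $a<b$ such that all utility values lie in $[a,b]$, and put $u_i=(U_i-a)/(b-a)$. Build a Bayesian network $\mathcal N$ as follows.

1. Keep the chance variables with their parents and tables. Turn each decision $D$ into a parentless, uniformly distributed variable.
2. For each decision $D$ and each configuration $\pi$ of its parents in $\mathcal I$, add a variable $M_{D,\pi}$ with the same values as $D$. Its parents are $D$ and the parents of $D$ in $\mathcal I$. It copies $D$ when the latter are in configuration $\pi$, and it is uniformly distributed otherwise.
3. Add a parentless variable $J$, uniformly distributed on $\{1,\dots,n\}$.
4. Replace each $V_i$ by a $0/1$ variable $E_i$ with parents $\mathrm{pa}(V_i)\cup\{J\}$, and set
$$P(E_i=1\mid\mathrm{pa}(V_i),J)=\begin{cases}u_i(\mathrm{pa}(V_i)),&\text{if }J=i;\\1,&\text{otherwise.}\end{cases}$$

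The MAP variables $\mathbf M$ are the $M_{D,\pi}$, and the evidence is $E_1=\dots=E_n=1$, written $\mathbf E=\mathbf 1$. Configurations of $\mathbf M$ correspond bijectively to strategies, through $M_{D,\pi}=\delta_D(\pi)$. Below, $\mathrm{pa}(D)$ and $\mathrm{fa}(D)$ always refer to $\mathcal I$.

*Remark 4.* The variable $J$ has no parents and the other new variables have no children, so $\mathcal N$ is acyclic. Each decision $D$ contributes $r_D$ tables of size $r_Dv_D^2$, and the table of $E_i$ has $2n$ times as many entries as that of $U_i$. The construction therefore takes polynomial time.

**Theorem 3.** *Let $c=\prod_{D\in\mathbf D}v_D^{-r_D}$. For every strategy $\delta$,*

$$P(\mathbf M=\delta,\mathbf E=\mathbf 1)=c\,\frac{\mathrm{EU}(\delta)-na}{n(b-a)}.$$

*In particular, the two problems have the same maximizers, and $\mathsf{MEU}=na+n(b-a)\,\mathsf{MAP}/c$.*

*Proof.* Fix a configuration $\mathbf x$ of $\mathbf C\cup\mathbf D$. For each decision $D$, exactly one of the variables $M_{D,\pi}$ copies $D$, and the other $r_D-1$ are uniform. Hence

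$$P(x_D)\prod_\pi P\big(M_{D,\pi}=\delta_D(\pi)\mid\mathbf x\big)=v_D^{-r_D}\,\big[x_D=\delta_D(\mathbf x_{\mathrm{pa}(D)})\big].$$

By (1), these factors and the tables of the chance variables multiply to $c\,P_\delta(\mathbf x)$. When $J=j$, the tables of $J,E_1,\dots,E_n$ multiply to $u_j(\mathbf x)/n$. Summing over $\mathbf x$ and $j$ gives

$$P(\mathbf M=\delta,\mathbf E=\mathbf 1)=\frac cn\sum_{\mathbf x}P_\delta(\mathbf x)\sum_{j=1}^nu_j(\mathbf x)=c\,\frac{\mathrm{EU}(\delta)-na}{n(b-a)}.\qquad\square$$

The constant $c$ has polynomially many bits, so values and decision thresholds are also converted in polynomial time.

**Theorem 4.** *If $\mathcal I$ has treewidth $\kappa$, then $\mathcal N$ has treewidth at most $\kappa+2$.*

*Proof.* Take an optimal decomposition of $\mathcal I$ and add $J$ to every bag. The only families still to be covered are those of the childless variables $M_{D,\pi}$ and $E_i$. The parent set of such a variable $Y$ is $\mathrm{fa}(D)$ or $\mathrm{pa}(V_i)\cup\{J\}$, and so lies in some bag. Join to that bag a new leaf with bag $\mathrm{fa}(Y)$. As $Y$ occurs in no other bag, the result is a tree decomposition of $\mathcal N$. Its bags have at most $\kappa+3$ elements. □

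Theorems 1–4 establish the equivalence. The construction in [10] has the further feature that it keeps variable cardinalities bounded, whereas $J$ takes $n$ values. That feature can be recovered as follows.

*Remark 5.* Root a decomposition of $\mathcal I$ of width $w$ at a node $\rho$, attach a leaf $\ell_i$ with bag $\mathrm{pa}(V_i)$ to an original node for each $i$, and make the tree binary. Let $n_t$ be the number of leaves $\ell_i$ in the subtree of $t$. Replace $J$ by $0/1$ variables $Z_t$ that mark a random path from the root. Set $Z_\rho=1$. If $t$ has first child $s$, and possibly a second child $s'$, set

$$P(Z_s=1\mid Z_t)=Z_t\,n_s/n_t,\qquad Z_{s'}=Z_t(1-Z_s),$$

with $0/0=0$. The path ends at exactly one $\ell_i$, and each has probability $1/n$ because the ratios telescope. Theorem 3 therefore still holds when $E_i$ has the parent $Z_{\ell_i}$ in place of $J$, with "$J=i$" read as "$Z_{\ell_i}=1$".

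For the treewidth, add to each bag $t$ the variable $Z_t$ and the variables $Z_s$ of its children. Add $E_i$ to the bag of $\ell_i$, and cover the $M_{D,\pi}$ by new leaves as in Theorem 4. This gives width at most $w+3$, and every new variable is binary or has the values of a decision.

## 7 Conclusions

We have proved the equivalence of MAP and MEU by two direct constructions, with treewidth increases of three and two in place of four and five. Both constructions match configurations with strategies one to one, so they transfer optimal solutions as well as optimal values.

Two limitations are shared with [10]. The reductions may turn a polytree into a graph with undirected cycles. Also, the bound from MAP to MEU is relative to the decomposition used, so for unbounded treewidth an optimal decomposition must be supplied or found as in Remark 3. We do not know whether a polynomial-time reduction making a single call to the solver can attain an additive bound without one.

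## References

1. Bodlaender, H.L.: A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM Journal on Computing 25(6), 1305–1317 (1996)
2. Cooper, G.F.: A method for using belief networks as influence diagrams. In: Fourth Workshop on Uncertainty in Artificial Intelligence, pp. 55–63 (1988)
3. Diestel, R.: Graph Theory, 5th edn. Springer (2017)
4. Hecher, M.: Advanced tools and methods for treewidth-based problem solving – extended abstract. arXiv:2208.11340 (2022)
5. Howard, R.A., Matheson, J.E.: Influence diagrams. In: Readings on the Principles and Applications of Decision Analysis, pp. 721–762. Strategic Decisions Group (1984)
6. Iwata, Y., Yoshida, Y.: On the equivalence among problems of bounded width. arXiv:1509.01014 (2015)
7. Lauritzen, S.L., Nilsson, D.: Representing and solving decision problems with limited information. Management Science 47, 1235–1251 (2001)
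8. Lee, J., Ihler, A., Dechter, R.: Join graph decomposition bounds for influence diagrams. In: Proceedings of UAI (2018)
9. Liu, Q., Ihler, A.: Belief propagation for structured decision making. In: Proceedings of UAI, pp. 523–532 (2012)
10. Mauá, D.D.: Equivalences between maximum a posteriori inference in Bayesian networks and maximum expected utility computation in influence diagrams. In: PGM 2014. LNAI, vol. 8754, pp. 318–333. Springer (2014)
11. Mauá, D.D.: Equivalences between maximum a posteriori inference in Bayesian networks and maximum expected utility computation in influence diagrams. International Journal of Approximate Reasoning 68, 211–229 (2016)
12. Mauá, D.D., de Campos, C.P., Zaffalon, M.: The complexity of approximately solving influence diagrams. In: Proceedings of UAI, pp. 604–613 (2012)
13. Mauá, D.D., de Campos, C.P., Zaffalon, M.: Solving limited memory influence diagrams. Journal of Artificial Intelligence Research 44, 97–140 (2012). The hardness result is Theorem 4 of arXiv:1109.1754
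14. Park, J.D., Darwiche, A.: Complexity results and approximation strategies for MAP explanations. Journal of Artificial Intelligence Research 21, 101–133 (2004)
15. Shachter, R.D., Peot, M.A.: Decision making using probabilistic inference methods. In: Proceedings of UAI (1992). arXiv:1303.5428
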